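# A multipoint secant method with optimal global evaluation complexity for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multipoint secant methods save function evaluations by reusing information about the Jacobian. We determine how much such reuse can save far from the solution. Let the Jacobian of a system of $n$ equations be $L_p$-Lipschitz in the Schatten $p$-norm, let its inverse be bounded by $\beta$ on the Newton path, and put $h=L_p\beta^2\|F(x_0)\|$. For $1<p<\infty$ and $h$ up to exponential in $n$, the least number of evaluations with which a deterministic method can always reach the region of quadratic convergence is of order $\min\{h^p,\,n^{1-1/p}h\}$, given the initial Jacobian. One multipoint secant method attains this order for all such $p$ simultaneously. For $p=1$ it uses $h^{1+o(1)}$ evaluations in every dimension. For $p>1$, randomization can gain at most logarithmic factors. No symmetry, monotonicity or upper bound on the Jacobian is assumed.

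## 1. Introduction

We study the cost of solving
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and expensive to evaluate. We write $F_k=F(x_k)$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The Schatten norm $\|A\|_p$ is the $\ell_p$ norm of the singular values of $A$. Thus $\|A\|_2$ is the Frobenius norm and $\|A\|_1$ is the nuclear norm.

Broyden's method [1] and the multipoint secant methods [2, 3] approximate the Jacobian from function values already computed. Li and Fukushima [4] globalized Broyden's method by a nonmonotone line search. Burdakov and Kamandi [5] extended this to multipoint secant and interpolation methods. They observed in experiments that fuller use of old information reduces the number of evaluations. The theorems in [4, 5] are asymptotic, and they do not bound the number of evaluations spent before fast local convergence begins.

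For Newton's method such a bound is classical. The *Newton path* is the curve defined by
$$F(z(t))=(1-t)F_0,\qquad z(0)=x_0,\qquad 0\le t\le 1. \tag{2}$$
Suppose that $F'$ is $L$-Lipschitz and $\|F'(z(t))^{-1}\|\le\beta$. Then $O(1+L\beta^2\|F_0\|)$ Newton steps suffice to follow this curve; see [6, 7] for estimates of this kind. With finite differences, each step costs $n+1$ evaluations.

Our purpose is to find out how much of the factor $n$ can be removed. The answer depends on the norm in which the Jacobian is Lipschitz. Let $L_p$ be a Lipschitz constant in the norm $\|\cdot\|_p$, let $L_p\beta^2\|F_0\|\le h$, and suppose that $F'(x_0)$ is given. For every $1<p<\infty$, we prove that the optimal number of evaluations for deterministic methods has the order
$$\Psi_p(n,h)=\min\{h^p,\ n^{1-1/p}h\}. \tag{3}$$
The upper bound is attained by a multipoint secant method that uses neither $p$ nor $L_p$. The lower bound holds for $h\le e^{n/100}$ and allows arbitrary evaluation points, memory and arithmetic. Up to logarithmic factors, it also holds for randomized methods. For $p=1$, the same method needs $h^{1+o(1)}$ evaluations, whatever the dimension.

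As an example, let $F(x)=Ax+V\varphi(Wx)$, where $\varphi$ acts componentwise and has $1$-Lipschitz derivatives, and the matrices are unknown to the solver. One may take $L=L_2=\|V\|\|W\|^2$. The cost of a step then falls from $n+1$ to $O(\sqrt n)$ evaluations on average. One may also take $L_1=\|V\|_2\|W\|^2$, which suits discretized integral operators. On bounded sets, the Broyden tridiagonal, discrete boundary value and discrete integral problems tested in [5] have this form.

The closest complexity results known to us are the following. The explicit rates for Broyden's method in [8] are local, and the global quasi-Newton rates in [9] require monotonicity. Savings of order $\sqrt n$ occur for lazy Hessians in minimization [10] and for Karmarkar's partial updating [11], where the change in the matrix is known explicitly. Yudin and Gasnikov [12] prove a lower bound of order $L\beta^2\|F_0\|$ on the number of Jacobians used by Gauss–Newton-type methods, with an underdetermined example. Dereziński, Epperly and Meyer [13] show that one orthogonal linear system can require $n/2$ matrix–vector products, even with randomization. That bound cannot simply be applied at every step, because nearby Jacobians precondition one another. We have to show how quickly a matrix can move from known to hard when all intermediate matrices may also be queried.

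Section 2 describes the secant updates, and Section 3 combines them with continuation. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open.

## 2. Multipoint secant updates

In Sections 2–4 we replace $F(x)$ by $L\beta^2F(x/(L\beta))$, so that $L=\beta=1$.

At some iterates, called *roots*, a complete Jacobian approximation $B_k$ is available. Every other iterate $x_k$ has a *parent* $x_{\pi(k)}$ with $\pi(k)<k$. For such an iterate we store a matrix $B_k$ and three subspaces $\mathcal S_k,\mathcal Y_k,\mathcal U_k$, all initially zero. The subspace $\mathcal S_k$ is spanned by the directions explored at $x_k$. The other two are its images under $B_k$ and $B_{\pi(k)}$, respectively. The orthogonal projector onto a subspace $\mathcal V$ is denoted by $P_{\mathcal V}$.

Two procedures call each other. The first adds one secant equation.

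---

**Algorithm 1.** Extension at $k$.

**Given:** a vector $g\ne0$.

1. Call Algorithm 2 at $\pi(k)$ with right-hand side $g$, and let $(s,u)$ be its output.
2. Set $c\leftarrow s-P_{\mathcal S_k}s$.
3. **if** $c\ne0$ **then** rescale $c$ to length $1/(160j)$, where $j=1+\dim\mathcal S_k$, and set
$$B_k\leftarrow B_k+\frac{\bigl(F(x_k+c)-F_k-B_kc\bigr)c^T}{\|c\|^2}. \tag{4}$$
4. Add $s$ to $\mathcal S_k$, $B_ks$ to $\mathcal Y_k$, and $u$ to $\mathcal U_k$.

---

Formula (4) is the projected update of [2], with the function evaluated along the projected direction. The vectors $c$ used at $x_k$ are mutually orthogonal, so all earlier secant equations at $x_k$ are preserved.

The second procedure solves a linear system approximately.

---

**Algorithm 2.** Multipoint secant step at $k$.

**Given:** a right-hand side $r$.

1. **if** $k$ is a root **then return** $(B_k^{-1}r,\ r)$.
2. **while** $\|r-P_{\mathcal Y_k}r\|>\|r\|/16$ **do**
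   - Call Algorithm 1 at $k$ with $g=r-P_{\mathcal Y_k}r$ (a *regular extension*).
   - **while** some unit vector $w\in\mathcal Y_k$ has $\|w-P_{\mathcal U_k}w\|>1/8$, call Algorithm 1 at $k$ with $g=w-P_{\mathcal U_k}w$ (a *balancing extension*).
3. Set $y\leftarrow P_{\mathcal Y_k}r$ and find $s\in\mathcal S_k$ with $B_ks=y$.
4. **return** $(s,y)$.

---

The inner test is decided by a singular value decomposition. The stored data persist between calls.

Nested minimal residual solvers and the recycling of subspaces are familiar from [14, 15]. The balancing extensions are what give a worst-case bound here. They force each regular extension to reduce the residual, and their own total number is controlled by the singular values of $F'(x_k)-F'(x_{\pi(k)})$.

## 3. Quasi-Newton algorithm with continuation

A parent should be close to its child, so that few balancing extensions occur. Chains of parents should also be short, because the work can double at each link. The following rule meets both requirements.

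For an integer $i\ge0$, let $[i]_d$ be obtained by keeping the $d^2$ leading binary digits of $i$ and replacing the others by zeros. In particular, $[i]_0=0$. Let $d(i)$ be the least $d$ with $[i]_d=i$. If $k_0$ is the most recent root and $i=k-k_0>0$, put
$$\pi(k)=k_0+[i]_{d(i)-1}. \tag{5}$$

---

**Algorithm 3.** Multipoint secant continuation.

**Given:** $x_0$, $F_0$ and $B_0=F'(x_0)$.

Set $K\leftarrow\lceil10\|F_0\|\rceil$ and declare $0$ a root.

**for** $k=0,\dots,K-1$ **do**

1. Set $r_k\leftarrow\bigl(1-\frac{k+1}K\bigr)F_0-F_k$.
2. Call Algorithm 2 at $k$ with $r=r_k$, using the parents (5). Let $s_k$ be its first output.
3. Set $x_{k+1}\leftarrow x_k+s_k$.

**return** $x_K$.

*Restart rule.* Interrupt step 2 if Algorithm 1 has made $n$ evaluations since the last root was created and requires another one. Complete the directions at $x_k$ to an orthogonal basis, giving the $j$th direction length $1/(160j)$, and apply (4) to each new direction. Declare $k$ a root and repeat step 2.

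---

## 4. Complexity analysis

We make two assumptions.

**A1.** The Newton path (2) exists, and $\|F'(z(t))^{-1}\|\le\beta$ for $0\le t\le1$.

**A2.** There are constants $0<L\le L_p$ such that, for all $x,x'\in\mathbb R^n$,
$$\|F'(x)-F'(x')\|\le L\|x-x'\|,\qquad \|F'(x)-F'(x')\|_p\le L_p\|x-x'\|.$$

The bounded level set and nonsingular Jacobian assumed in [4, 5] imply A1 for some $\beta$. The upper bound uses A2 only within distance $1/(L\beta)$ of the path.

Put $x_*=z(1)$ and $h_p=L_p\beta^2\|F_0\|$. The task is to find a point $\hat x$ with
$$\|\hat x-x_*\|\le\frac1{5L\beta}. \tag{6}$$
Newton's method converges quadratically from any such point. After the normalization of Section 2, the Schatten constant is $\lambda=L_p/L\ge1$, and $\lambda\|F_0\|=h_p$.

We first dispose of the finite-difference errors.

**Lemma 1.** *For each iterate there is a matrix $J_k$ with $\|J_k-F'(x_k)\|\le1/160$ such that $B_ks=J_ks$ for all $s\in\mathcal S_k$ throughout the run. Once $k$ is a root, $B_k=J_k$.*

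*Proof.* Take $J_0=F'(x_0)$. For $k>0$, let $c_1,c_2,\dots$ be all the directions ever used at $x_k$. They are orthogonal, so there are at most $n$ of them. Put
$$J_k=F'(x_k)+\sum_j\frac{\bigl(F(x_k+c_j)-F_k-F'(x_k)c_j\bigr)c_j^T}{\|c_j\|^2}.$$
This matrix satisfies every secant equation imposed on $B_k$. The squared Frobenius norm of the sum is at most $\sum_j\|c_j\|^2/4<160^{-2}$. ∎

We may therefore analyze Algorithms 1 and 2 as exact computations with fixed matrices $J_k$. The next lemma is the main step. Its potential function is a determinant, in place of the Frobenius norm used in [4, 5]. Products of singular values play a related role in the analysis of GMRES [16].

**Lemma 2.** *Suppose that $\|J_i^{-1}\|\le2$ for $i=k$ and for all ancestors $i$ of $k$. Then each uninterrupted call of Algorithm 2 at $k$ terminates, makes at most two regular extensions at $k$, and returns $(s,y)$ with*
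$$y=J_ks,\qquad \|y-r\|\le\|r\|/16,\qquad \|y\|\le\|r\|. \tag{7}$$
*If $k$ is not a root, the total number of balancing extensions at $k$, over all calls, is at most*
$$\bigl(80\,\|F'(x_k)-F'(x_{\pi(k)})\|_p\bigr)^p\qquad\text{for every } 1\le p<\infty. \tag{8}$$

*Proof.* The claim is clear at a root. Assume that it holds at $\pi(k)$. Then $\mathcal Y_k=J_k\mathcal S_k$ and $\mathcal U_k=J_{\pi(k)}\mathcal S_k$, so these subspaces have the same dimension.

Let $\sigma_i$ be the singular values of $F'(x_k)-F'(x_{\pi(k)})$. Let $D$ be the part of its singular value decomposition with $\sigma_i>1/80$. By Lemma 1,
$$J_k-J_{\pi(k)}=D+E,\qquad \|E\|\le1/40.$$
Define
$$P=I-P_{\mathcal U_k},\qquad M=40PD,\qquad \Delta=\det(I+M^TM)\ge1.$$
Adding a unit vector $q\perp\mathcal U_k$ to $\mathcal U_k$ replaces $M$ by $(I-qq^T)M$. By the rank-one determinant formula, this multiplies $\Delta$ by
$$q^T(I+MM^T)^{-1}q=\min\{\|a\|^2+\|b\|^2:\ Ma+b=q\}\le1. \tag{9}$$
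Hence no extension increases $\Delta$.

We show that a balancing extension reduces $\Delta$ by a factor of at least two. Write its unit vector as $w=J_ks$, where $s\in\mathcal S_k$ and $\|s\|\le2$. Since $J_{\pi(k)}s\in\mathcal U_k$,
$$g=Pw=PDs+PEs,\qquad \|g\|>1/8.$$
The parent returns a vector $u$ with $\|u-g\|\le\|g\|/16$. Therefore
$$\|Pu-g\|\le\|g\|/16,\qquad \|Pu\|\ge\tfrac{15}{16}\|g\|>\tfrac{15}{128}.$$
The new direction $q=Pu/\|Pu\|$ equals $Ma+b$, where
$$a=\frac{s}{40\|Pu\|},\qquad b=\frac{PEs+Pu-g}{\|Pu\|}.$$
Here $\|a\|\le32/75<1/2$ and $\|b\|\le32/75+1/15<1/2$. So the factor (9) is less than $1/2$.

It follows that the number of balancing extensions is at most the initial value of $\log_2\Delta$. Since $\log_2(1+\xi^2/4)\le\xi\le\xi^p$ for $\xi\ge1$, this value is
$$\sum_{\sigma_i>1/80}\log_2\bigl(1+(40\sigma_i)^2\bigr)\le\sum_i(80\sigma_i)^p.$$
This proves (8) and the termination of the inner loop.

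Now consider one pass of the outer loop, with residual $g=r-P_{\mathcal Y_k}r$. The regular extension puts into $\mathcal U_k$ a vector $u$ with $\|u-g\|\le\|g\|/16$ and $\|u\|\le\|g\|$. After balancing, equality of the dimensions gives
$$\|(I-P_{\mathcal Y_k})P_{\mathcal U_k}\|=\|(I-P_{\mathcal U_k})P_{\mathcal Y_k}\|\le1/8.$$
The distance from $g$, and hence from $r$, to the enlarged $\mathcal Y_k$ is thus at most $\frac3{16}\|g\|$. As $(3/16)^2<1/16$, two passes suffice. The last inequality in (7) holds because $y$ is an orthogonal projection of $r$. ∎

**Lemma 3.** *Let A1 and A2 hold, and put $z_k=z(k/K)$. Then Algorithm 3 is well defined, and*
$$\|F_k-F(z_k)\|\le\tfrac1{10},\qquad \|x_k-z_k\|\le\tfrac15,\qquad \|J_k^{-1}\|\le\tfrac32,\qquad \|s_k\|\le\tfrac3{10}.$$

*Proof.* By (2) and A1, both $\|F(z_{k+1})-F(z_k)\|$ and $\|z_{k+1}-z_k\|$ are at most $1/10$.

The first two inequalities hold for $k=0$. Suppose that they hold up to $k$. For $i\le k$ we have $\|J_i-F'(z_i)\|\le1/5+1/160<1/3$, so $\|J_i^{-1}\|\le3/2$ and Lemma 2 applies. Since $\|r_k\|\le1/5$, (7) gives $\|s_k\|\le3/10$ and
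$$\|F_{k+1}-F(z_{k+1})\|\le\frac{\|r_k\|}{16}+\frac{\|s_k\|}{160}+\frac{\|s_k\|^2}2<\frac1{10}.$$
By the triangle inequality, $e=\|x_{k+1}-z_{k+1}\|$ is at most $3/5$. Expansion of $F$ about $z_{k+1}$ gives $e-e^2/2\le1/10$. Hence $e\le1/5$. ∎

**Lemma 4.** *Let A1 and A2 hold. While $k_0$ is the most recent root, the number of extensions made in iterations $k_0+1,\dots,k_0+m$ is at most*
$$8\,(52\lambda m)^p\,\Gamma_p(m),\qquad\text{where}\quad \Gamma_p(m)=\sum_{0\le i\le\sqrt{\log_2m}}2^{\,3i-(p-1)i^2}. \tag{10}$$

*Proof.* Shift the indices so that $k_0=0$. An extension at $k$ makes one call at $\pi(k)$, and that call makes at most two regular extensions. Also, $d(\pi(k))\le d(k)-1$. So an extension at $k$, together with the regular extensions that it generates recursively, accounts for fewer than $2^{d(k)}$ extensions.

Every extension is accounted for in this way, either by a balancing extension or by a regular extension of a call made directly by Algorithm 3. By Lemma 3 and (8), at most $(24\lambda(k-\pi(k)))^p$ balancing extensions occur at $k$. The total is therefore at most
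$$\sum_{k=1}^m2^{d(k)}\Bigl(2+\bigl(24\lambda(k-\pi(k))\bigr)^p\Bigr)\le(26\lambda)^p\sum_{k=1}^m2^{d(k)}(k-\pi(k))^p.$$

Consider the indices with $2^j\le k<2^{j+1}$ and $d(k)=d$. There are at most $2^{d^2}$ of them, and none unless $(d-1)^2\le j$. Each satisfies $k-\pi(k)<2^{j+1-(d-1)^2}$. With $i=d-1$, the last sum is at most
$$\sum_{0\le j\le\log_2m}2^{p(j+1)}\sum_{0\le i\le\sqrt j}2^{\,3i+2-(p-1)i^2}\le8\,(2m)^p\,\Gamma_p(m).\qquad∎$$

**Theorem 5.** *Let A1 and A2 hold with $1\le p<\infty$, and let $h\ge\max\{1,h_p\}$. Algorithm 3 returns a point satisfying (6). Its number of evaluations is at most*
$$C_p\,\Psi_p(n,h)\quad\text{if }p>1,\qquad\qquad C_1\,h\,8^{\sqrt{\log_2h}}\quad\text{if }p=1,$$
*where $C_p$ depends only on $p$.*

*Proof.* Lemma 3 gives (6). The values $F_1,\dots,F_{K-1}$ cost at most $10h$ evaluations.

Divide the run into cycles at the restarts. Let $m_\nu$ be the difference between the last iteration index of cycle $\nu$ and the index of its root. Then
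$$\lambda\sum_\nu m_\nu\le\lambda(K-1)\le10h.$$
The extensions of a cycle cost at most the smaller of $n$ and (10). A restart costs at most $n$ evaluations and occurs only after the cycle has used $n$. Restarts therefore at most double the cost.

If $p>1$, then $\Gamma_p$ is bounded, and the cost of cycle $\nu$ is at most a constant times
$$\min\{n,(\lambda m_\nu)^p\}\le\lambda m_\nu\,\min\{n^{1-1/p},(10h)^{p-1}\}.$$
Summation over $\nu$ proves the first bound. If $p=1$, sum (10) and use $\Gamma_1(m)\le2\cdot8^{\sqrt{\log_2m}}$ with $m\le10h$. ∎

If $F'(x_0)$ is not given, the first root can be created as in a restart, at the price of $n$ more evaluations.

## 5. Lower bounds

A *method* receives $x_0$, $F_0$, $F'(x_0)$ and the constants in A1 and A2. It evaluates $F$ at adaptively chosen points and returns a point $\hat x$. It *succeeds* if (6) holds. A randomized method uses measurable rules that also depend on an independent random seed.

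We hide the Newton path in a narrow region, following an idea of Hirsch, Papadimitriou and Vavasis [17]. The path passes through a sequence of unknown directions, as in the chain constructions of [18]. Finding each direction will require solving a hard linear system.

Below, $C$ denotes absolute constants, $e_i$ are the coordinate vectors, and dots denote derivatives in $t$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We use the following spherical cap estimate [19, Lemma 2.2]. If $v$ is uniform on the unit sphere of a $d$-dimensional subspace, then for any fixed $w$,
$$\Pr\{w^Tv>\|w\|/3\}\le e^{-d/18}. \tag{11}$$

### 5.1. The nonlinear systems

A smooth curve $\Phi(t)$ of $N\times N$ matrices is called *admissible with duration $\tau$* if it equals $I$ for $t\le0$, is constant and orthogonal for $t\ge\tau$, and satisfies
$$\|\Phi\|\le1,\qquad \|\Phi^{-1}\|\le2,\qquad \|\dot\Phi\|_p+\|\ddot\Phi\|\le CN^{1/p}. \tag{12}$$
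Its *key* is the unit vector $\Phi(\tau)^Te_1$. A *probe* with a vector $a$ reveals the whole curve $t\mapsto\Phi(t)a$.

Take admissible curves $\Phi_1,\dots,\Phi_S$ of duration $\tau$ and a fixed unit vector $v_0\in\mathbb R^{N+1}$. For $\ell=1,\dots,S$, let the columns of $E_\ell$ be an orthonormal basis of $v_{\ell-1}^\perp$, and put
$$v_\ell=E_\ell\Phi_\ell(\tau)^Te_1.$$
We call the pair $(E_\ell,\Phi_\ell)$ *stage $\ell$*. Let $G_\ell(\theta)$ be the rotation in the plane of $v_{\ell-1}$ and $E_\ell e_1$ for which
$$G_\ell(\theta)^Tv_{\ell-1}=\cos\theta\,v_{\ell-1}+\sin\theta\,E_\ell e_1.$$
With $\theta(t)=\frac\pi2\chi(t-\tau)$, $T_\ell=\ell(\tau+1)$ and $T=T_S$, define
$$R_\ell(t)=G_\ell(\theta(t))\bigl(v_{\ell-1}v_{\ell-1}^T+E_\ell\Phi_\ell(t)E_\ell^T\bigr),\qquad Q(t)=R_1(t-T_0)\cdots R_S(t-T_{S-1}).$$
For $T_{\ell-1}\le t\le T_\ell$, the first $\ell-1$ factors of $Q(t)$ are constant and orthogonal, and the last $S-\ell$ equal $I$. Hence $Q$ satisfies (12), with a larger $C$. On the same interval,
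$$v(t):=Q(t)^{-1}v_0=\cos\theta(t-T_{\ell-1})\,v_{\ell-1}+\sin\theta(t-T_{\ell-1})\,v_\ell. \tag{13}$$

Fix a smooth nondecreasing function $\rho$ that vanishes on $[0,\frac12]$, equals the identity on $[\frac34,\frac54]$, and is constant on $[2,\infty)$. For $(t,w)\in\mathbb R\times\mathbb R^{N+1}$, put
$$y(t,w)=\rho(\|w\|)\,\chi\!\left(\frac{4w^Tv(t)}{\|w\|}-2\right)\frac w{\|w\|},\qquad F(t,w)=\begin{pmatrix}t-T\\ Q(t)y(t,w)-v_0\end{pmatrix}, \tag{14}$$
with $y(t,0)=0$. The starting point is $x_0=(0,v_0)$.

**Lemma 6.** *The map (14) satisfies A1 and A2 with $\beta=C$ and $L=L_p=CN^{1/p}$, for some $C\ge1$. Moreover, $F_0=(-T,0)$, $F'(x_0)=I$ and $x_*=(T,v_S)$, and the following hold.*

*(a) Given $E_\ell$ and the first $\ell-1$ stages, the probe of $\Phi_\ell$ with $E_\ell^Tw$ determines $w^Tv_\ell$. It also determines $F(t,w)$ for $t\le T_\ell$.*

*(b) If $t>T_\ell$ and $w^Tv_j\le\|w\|/3$ for all $j\ge\ell$, then $F(t,w)=(t-T,-v_0)$.*

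*(c) If $w^Tv_S\le\|w\|/3$, then $(t,w)$ does not satisfy (6).*

*Proof.* Near the curve $(t,v(t))$ we have $y=w$, and on it $F=(t-T,0)$. So this curve, for $0\le t\le T$, is the Newton path. Since $\dot Qv=-Q\dot v$, on the path
$$F'=\begin{pmatrix}1&0\\-Q\dot v&Q\end{pmatrix},\qquad (F')^{-1}=\begin{pmatrix}1&0\\ \dot v&Q^{-1}\end{pmatrix}.$$
This gives A1 and the data at $x_0$.

By (13), $\dot v$ and $\ddot v$ are bounded by an absolute constant. So are the first two derivatives of $\|w\|$ and $w/\|w\|$ on $\|w\|\ge1/2$, regarded as multilinear maps. The same therefore holds for $y$ and its derivatives $y'$, $y''$ with respect to $(t,w)$. The derivative of the Jacobian of $Qy$ along a unit vector $d=(d_t,d_w)$ is
$$Q\,y''[d]+d_t\,\dot Q\,y'+\bigl(\dot Q\,y'd+d_t\,\ddot Q\,y\bigr)(1,0,\dots,0).$$
The first term has bounded spectral norm and rank at most $N+1$. The last has rank at most one. By (12), all three terms have Schatten norm at most $CN^{1/p}$, which proves A2.

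Statement (a) follows from the definitions and the identity $w^Tv_\ell=e_1^T\Phi_\ell(\tau)E_\ell^Tw$. In (b), formula (13) gives $w^Tv(t)\le\sqrt2\,\|w\|/3\le\|w\|/2$, so $y=0$. In (c),
$$\|w-v_S\|^2\ge\|w\|^2-\tfrac23\|w\|+1\ge\tfrac89.\qquad∎$$

### 5.2. Deterministic methods

The cyclic shift is a standard hard matrix for Krylov methods [20]. We need a short curve that joins it to the identity through Hessenberg matrices.

**Lemma 7.** *Let $M=2^k\le N$ and $1\le p<\infty$. There is a smooth curve $H(t)$ of orthogonal $M\times M$ matrices that satisfies (12), equals $I$ for $t\le0$, is constant for $t\ge3p$, and has the properties*
$$H(t)e_i\in\operatorname{span}\{e_1,\dots,e_{i+1}\}\quad(i<M),\qquad H(3p)^Te_1=e_M. \tag{15}$$

*Proof.* Let $H=O_1O_2\cdots O_{M-1}$, where $O_i$ is a rotation in the plane of $e_i$ and $e_{i+1}$ that maps $e_{i+1}$ to $e_i$ when its angle is $\pi/2$. The first property in (15) holds for all angles. The second holds when all angles equal $\pi/2$.

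Start with zero angles and proceed in phases $j=1,\dots,k$. Phase $j$ lasts $2^{-j/(2p)}$. During it, raise the angle of $O_i$ from $0$ to $\pi/2$, along a rescaled copy of $\chi$, for every odd multiple $i$ of $2^{j-1}$. The total time is less than $1/(2^{1/(2p)}-1)\le3p$.

In phase $j$ we still have $O_i=I$ whenever $2^j$ divides $i$. Hence $H$ is block diagonal, with $M/2^j$ blocks and exactly one moving rotation in each. Consequently,
$$\|\dot H\|_p\le C\,2^{j/(2p)}(2M/2^j)^{1/p}\le CN^{1/p},\qquad \|\ddot H\|\le C\,2^{j/p}\le CN^{1/p}.\qquad∎$$

**Lemma 8.** *Let $N$ exceed a suitable absolute constant, and let $1\le S\le e^{N/50}$. Every deterministic method that uses fewer than $SN/600$ evaluations fails on some map (14) with $\tau=3p$.*

*Proof.* We choose the hidden directions during the run, as in [21]. Let $M$ be the largest power of two not exceeding $N/4$. Count the returned point as a query, and add dummy queries to obtain $S$ rounds of $M-1$ queries each.

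At the start of round $\ell$, the earlier stages are fixed. Choose any $E_\ell$. We construct
$$\Phi_\ell=I+U(H-I)U^T,$$
where $U=[u_1,\dots,u_M]$ has orthonormal columns and $u_1=e_1$. This curve is admissible, and its key is $u_M$.

Let $(t,w)$ be the $i$th query of the round, and put $a_i=E_\ell^Tw$. Choose a unit vector $u_{i+1}$ orthogonal to $u_1,\dots,u_i$ and to $a_1,\dots,a_i$. All later columns will be orthogonal to $a_i$ as well. By (15), the curve $\Phi_\ell(\cdot)a_i$ is therefore determined by the columns already chosen. If $t\le T_\ell$, answer the query by Lemma 6(a). Otherwise answer $(t-T,-v_0)$.

The last column $u_M$ is selected from a subspace of dimension at least $N/2$. We require also that $v_\ell=E_\ell u_M$ satisfy $w^Tv_\ell\le\|w\|/3$ for all queries of rounds $1,\dots,\ell$. This is possible by (11), because $SNe^{-N/36}<1$.

After round $S$, Lemma 6(a) and (b) show that all answers agree with the resulting map. By Lemma 6(c), the method fails. ∎

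### 5.3. Randomized methods

We now replace the Hessenberg curve by an interpolated Brownian motion on the orthogonal group. The proof below uses a skew-product decomposition of a standard kind. It plays the role, for curves, of the hidden Haar theorem of [13].

**Lemma 9.** *For large $N$ there is a random curve $\Phi$, with $\Phi(\tau)$ orthogonal for $\tau=\lceil2000\ln N\rceil$, that has the following properties.*

*(a) It is admissible with duration $\tau$ with probability at least $1-e^{-N}$.*

*(b) Let $\kappa=\Phi(\tau)^Te_1$, and make $q\le N/270$ adaptive probes. The probability that some probing vector $a$ satisfies $a^T\kappa>\|a\|/3$ is at most $1/10$.*

*Proof.* Let $A(t)$ be skew-symmetric, with independent Brownian motions of variance $t/N$ above the diagonal. Its law is invariant under orthogonal conjugation. For a subspace $\mathcal V$ of dimension $d$, put $A_{\mathcal V}=P_{\mathcal V}AP_{\mathcal V}$. The solution of the Stratonovich equation
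$$dW=W\circ dA_{\mathcal V},\qquad W(0)=I,$$
is orthogonal and fixes $\mathcal V^\perp$ pointwise. We call it a *Brownian rotation of $\mathcal V$*.

For unit vectors $a,b\in\mathcal V$, Itô's formula shows that $f=b^TWa$ satisfies
$$df=d\mu-\frac{d-1}{2N}f\,dt,\qquad d\langle\mu\rangle=\frac{1-f^2}N\,dt, \tag{16}$$
where $\mu$ is a continuous martingale starting at zero. Thus the time derivative of $\mathbb Ef^2$ equals $(1-d\cdot\mathbb Ef^2)/N$, and
$$\mathbb E\,(b^TW(t)a)^2\le\frac1d+e^{-td/N}\le\frac3N\qquad\text{if } d\ge N/2,\ t\ge2\ln N. \tag{17}$$
Projecting $b$ onto $\mathcal V$ extends (17) to all unit vectors $b\in\mathbb R^N$.

Take a Brownian rotation $W$ of $\mathbb R^N$ and put $\delta=1/1000$. For $j=0,\dots,\tau-1$ and $j\le t\le j+1$, define
$$\Phi(t)=\bigl(1-\chi(t-j)\bigr)W(j\delta)+\chi(t-j)\,W((j+1)\delta),$$
and extend $\Phi$ as a constant on either side of $[0,\tau]$.

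(a) All requirements except $\|\Phi^{-1}\|\le2$ hold automatically. That one holds if $\|W((j+1)\delta)-W(j\delta)\|\le1/2$ for all $j$. Each of these norms is distributed as $\|W(\delta)-I\|$.

A continuous martingale that starts at zero and has quadratic variation at most $\sigma^2$ exceeds $u$ with probability at most $e^{-u^2/(2\sigma^2)}$. Apply this to (16) with $u=1/8$ and $\sigma^2=\delta/N$. For fixed unit vectors $a,b$, we get
$$\Pr\{b^T(W(\delta)-I)a>1/4\}\le e^{-N/(128\delta)}.$$
The unit sphere has a $1/4$-net of at most $9^N$ points, and the norm of a matrix is at most twice the maximum of its bilinear form on that net. The probability of inadmissibility is therefore at most $\tau\,81^Ne^{-N/(128\delta)}\le e^{-N}$.

(b) We first describe the effect of one probe. Let $W$ be a Brownian rotation of $\mathcal V$, let $a\in\mathcal V$ be a unit vector, and put $\mathcal V'=\mathcal V\cap a^\perp$. Then
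$$A_{\mathcal V}=A_{\mathcal V'}+\xi a^T-a\xi^T,$$
where $\xi=A_{\mathcal V}a$ is a Brownian motion in $\mathcal V'$ independent of $A_{\mathcal V'}$. Let $\widetilde W$ be the rotation driven by $A_{\mathcal V'}$, and put $\Pi=W\widetilde W^T$. The product rule and $\widetilde Wa=a$ give
$$d\Pi=\Pi\circ(d\zeta\,a^T-a\,d\zeta^T),\qquad \zeta=\int\widetilde W\,d\xi.$$
The last integral has no Stratonovich correction, because $\widetilde W$ and $\xi$ are independent. Conditionally on $\widetilde W$, the process $\zeta$ has the same law as $\xi$. Hence $\zeta$, and with it $\Pi$, is independent of $\widetilde W$. We have obtained independent factors with $W=\Pi\widetilde W$ and $Wa=\Pi a$.

Now orthonormalize the probing vectors as they arrive, obtaining $a_1,\dots,a_q$. If a probe lies in the span of the earlier vectors, take any new orthogonal direction. Apply the factorization successively and reveal each left factor completely. This only adds information.

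By induction, after $i$ probes we have $W=\Pi_iW_i$. The curve $\Pi_i$ is known and determines all answers so far. Conditionally on everything revealed, $W_i$ is a Brownian rotation of $\{a_1,\dots,a_i\}^\perp$. Since
$$a_{i+1}^T\kappa=\bigl(\Pi_i(\tau\delta)^Te_1\bigr)^TW_i(\tau\delta)\,a_{i+1},$$
inequality (17) gives $\mathbb E(a_{i+1}^T\kappa)^2\le3/N$. The event in (b) implies $\sum_i(a_i^T\kappa)^2>1/9$. By Markov's inequality, its probability is at most $27q/N\le1/10$. ∎

**Lemma 10.** *Let $N$ exceed a suitable absolute constant, and let $1\le S\le e^{N/50}$. Every randomized method that uses fewer than $SN/600$ evaluations succeeds with probability at most $1/3$ on some map (14) built from admissible curves of duration $\tau=\lceil2000\ln N\rceil$.*

*Proof.* Draw the curves $\Phi_\ell$ independently as in Lemma 9. Draw each basis $E_\ell$ uniformly, given the earlier stages and independently of $\Phi_\ell$. Conditionally on the earlier stages, $v_\ell$ is then uniform on the unit sphere of $v_{\ell-1}^\perp$. Use (13) to define $v(t)$ even when a curve is inadmissible. Count the returned point as a query.

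We simulate the method with a counter $\ell$, initially $1$. On a query $(t,w)$, probe $\Phi_\ell$ with $E_\ell^Tw$ and proceed as follows.

- If $w^Tv_\ell>\|w\|/3$, declare stage $\ell$ *completed*. Stop if $\ell=S$. Otherwise increase $\ell$ and process the same query again.
- If $w^Tv_\ell\le\|w\|/3$, answer by Lemma 6(a) when $t\le T_\ell$, and answer $(t-T,-v_0)$ when $t>T_\ell$.

Call a query *lucky* if, when it is answered, $w^Tv_j>\|w\|/3$ for some $j>\ell$. While the counter is below $j$, the simulation depends only on the seed and the first $j-1$ stages. By (11), a lucky query occurs with probability at most $S^2Ne^{-N/18}\le1/20$.

Suppose that no query is lucky. By Lemma 6(b), all simulated answers are correct. By Lemma 6(c), success then requires the completion of all $S$ stages.

Put $q=\lfloor N/270\rfloor$. The simulation makes at most $SN/600+1+S\le Sq/2$ probes. If all stages are completed, at least $S/2$ of them are completed within $q$ probes each. By Lemma 9(b), applied conditionally on the seed, the earlier stages and $E_\ell$, the expected number of such stages is at most $S/10$. So all stages are completed with probability at most $1/5$.

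The overall probability of success is thus at most $1/4$. All curves are admissible with probability at least $1-Se^{-N}\ge3/4$. Averaging over this event proves the lemma. ∎

We can now match Theorem 5.

**Theorem 11.** *For each $1\le p<\infty$ there are constants $c_p,n_p>0$ with the following property. Let $n\ge n_p$ and $n_p\le h\le e^{n/100}$. Consider all systems (1) that satisfy A1 and A2 with $h_p\le h$.*

*(a) A deterministic method that succeeds on all of them needs at least $c_p\Psi_p(n,h)$ evaluations in the worst case.*

*(b) A randomized method that succeeds on each of them with probability at least $1/2$ needs at least $c_p\Psi_p\bigl(n,\ h/\ln\min\{h,n\}\bigr)$ evaluations in the worst case.*

*In particular, for every $1<p<\infty$, Algorithm 3 is optimal among deterministic methods up to a factor depending only on $p$.*

*Proof.* Let $A_p\ge1$ be a large constant. Put $\bar h=h/A_p$ in case (a) and $\bar h=h/(A_p\ln\min\{h,n\})$ in case (b). Choose
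$$N=\min\{n-2,\ \lfloor\bar h^p\rfloor\},\qquad S=\lfloor\bar h/N^{1/p}\rfloor\ge1.$$
Extend the maps (14) to $\mathbb R^n$ by the identity in the remaining coordinates, which start at zero. These coordinates give the method no information.

By Lemma 6, $h_p\le C(\tau+1)SN^{1/p}\le C(\tau+1)\bar h$. Also, $\ln N\le p\ln\min\{h,n\}$. So $h_p\le h$ in both cases if $A_p$ is large enough.

If $N<n-2$, then $S=1$. Otherwise $S\le h\le e^{N/50}$. For large $n_p$, Lemmas 8 and 10 therefore apply. They show that at least $SN/600$ evaluations are needed, and
$$SN\ge\tfrac12\,\bar h\,N^{1-1/p}\ge\tfrac14\,\Psi_p(n,\bar h).\qquad∎$$

Lemmas 6, 9 and 10 remain valid for the spectral norm, with $N^{1/p}$ read as $1$. They give a lower bound of order $nh/\ln n$ for $C\ln n\le h\le e^{n/100}$. A spectral Lipschitz bound alone therefore does not allow a power of $n$ to be saved.

## 6. Conclusions

Reuse of secant information gives a polynomial saving in the global phase when the Jacobian is Lipschitz in a Schatten norm. The average cost of a continuation step can be reduced from order $n$ to order $n^{1-1/p}$, and the total cost has a bound that does not involve the dimension. For $1<p<\infty$, no deterministic method improves on (3) by more than a constant factor in the range of Theorem 11. This gives a worst-case counterpart to the experimental observation in [5], although for a different algorithm.

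The analysis counts exact function values and assumes that $L$ and $\beta$ are known. We have not studied rounding errors or practical performance. The lower bounds concern the class in which $\beta$ bounds the inverse Jacobian on the Newton path. We do not know whether they keep the same order when that bound is imposed on the whole level set. The factor $8^{\sqrt{\log_2h}}$ for $p=1$ and the logarithmic gap for randomized methods also remain open.
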